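\documentclass[journal]{IEEEtran} \onecolumn
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assu}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\SD}{\mathrm{SD}_F}
\newcommand{\QR}{\mathrm{QR}}

\title{Federated Low Rank Matrix Completion via AltGDmin: A Proof with a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the guarantee of Abbasi and Vaswani for the Alternating Gradient Descent and Minimization (AltGDmin) algorithm for federated low rank matrix completion. The guarantee says that an incoherent $n\times q$ matrix of rank $r$, with $n\le q$, is recovered to accuracy $\epsilon$ in $O(\kappa^2\log(1/\epsilon))$ iterations from $O(\kappa^6\mu^2qr^2\log q\log(1/\epsilon))$ random entries. The original proof follows the subspace error and the incoherence of the iterates through two coupled recursions. We show that a single norm of the error, which controls both, contracts at every iteration. Beyond elementary linear algebra, the proof uses only the matrix Bernstein inequality. It also shows that each column is recovered to relative accuracy $\epsilon$.
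\end{abstract}

\section{Introduction}
In this note, we simplify the analysis of AltGDmin for low rank matrix completion (LRMC), the problem of filling in a low rank matrix from a random subset of its entries. AltGDmin writes its estimate as $UB$, and alternates a least squares (LS) step for $B$ with one gradient descent (GD) step for $U$. When the columns are held by different nodes, each node sends only one thin matrix per iteration. Abbasi and Vaswani \cite{av} proved that the method converges geometrically. We reprove their main theorem for the same algorithm, with the same assumptions, step size, success probability and complexity bounds.

\subsection{Problem Setup and Notation}
The unknown is a rank-$r$ matrix $X^\star\in\mathbb{R}^{n\times q}$, with $2\le n\le q$. Each index $(j,k)$ belongs to the observed set $\Omega$ independently with probability (w.p.) $p_{tot}$. The data is $Y:=X^\star_\Omega$, where $A_\Omega$ agrees with $A$ on $\Omega$ and is zero elsewhere.

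\subsubsection{Notation}
Column $k$ of a matrix $A$ is $a_k$, and row $j$, written as a column vector, is $a^j$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\|A\|_{2,\infty}:=\max_j\|a^j\|$. The standard basis vectors are $e_j$. If $A$ has full column rank, $\QR(A)$ is the orthonormal factor in $A=QR$, where $R$ is upper triangular with positive diagonal. For $n\times r$ matrices with orthonormal columns, the subspace distance is $\SD(U_1,U_2):=\|(I-U_1U_1^\top)U_2\|_F$.

Write the reduced singular value decomposition as $X^\star=U^\star\Sigma^\star V^\star$, with $V^\star\in\mathbb{R}^{r\times q}$, and let $B^\star:=\Sigma^\star V^\star$. The largest and smallest nonzero singular values are $\sigma^\star_{\max}$ and $\sigma^\star_{\min}$, and $\kappa:=\sigma^\star_{\max}/\sigma^\star_{\min}$.

\subsubsection{Assumption}
We normalize incoherence as in \cite{av}.
\begin{assu}[$\mu$-incoherence]\label{incoh}
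For all $j$ and $k$, $\|u^{\star j}\|\le\mu\sqrt{r/n}$ and $\|v_k^\star\|\le\mu\sqrt{r/q}$.
\end{assu}

\subsubsection{Federation}
The columns of $Y$ are divided equally among $\gamma$ nodes, which exchange messages with a center. Following \cite{av}, operation counts treat $\gamma$ as a numerical constant.

\subsection{Related Work}
Guarantees for LRMC began with convex relaxation \cite{cr}. Alternating minimization with fresh samples at each step was analyzed in \cite{jns,hardt}. The row clipping that initializes AltGDmin comes from the factorized GD method of \cite{yi}. Recent work \cite{cly,hariri} obtains sample complexity linear in $r$, up to logarithms, for other, centralized, nonconvex algorithms.

Nayer and Vaswani \cite{nv} introduced AltGDmin for low rank column-wise sensing (LRCS), in which each column is observed through a Gaussian matrix. Collins et al.\ \cite{collins} studied a closely related method, and Vaswani \cite{simple} simplified the LRCS proof. Gaussian measurements do not require $U$ to be incoherent, while entrywise samples do. Keeping $U$ incoherent without projecting at each iteration is the main extra difficulty dealt with in \cite{av}. The AltGDmin framework is surveyed in \cite{mono}, and a Byzantine-resilient version for LRMC is given in \cite{byz}. The simplest earlier proof of the LRMC guarantee that we know of is that of \cite{av}, and Table~\ref{tab} compares it with ours.

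Row-wise error norms are an established tool in LRMC. Chen \cite{chen} used one to analyze a dual certificate, and Ma et al.\ \cite{ma} tracked one along the iterates of factorized GD. The closest device to ours is the ``sharp norm'' of Cai, Lu and You \cite{cly}. It is a weighted maximum of the spectral, row, column and entrywise errors of a matrix estimate, and it contracts during their multiscale initialization.

\begin{table}[t]
\centering
\begin{tabular}{lll}\toprule
 & Proof in \cite{av} & This proof\\ \midrule
Induction hypothesis & subspace error, and each row norm of $U$ & one norm of the error\\
Lemmas & six & three\\
Sums bounded by matrix Bernstein & five, treated separately & two, in one calculation\\
Spectral initialization bound & quoted from \cite{ccfm} & proved here\\
Initial error required & $O(1/\kappa^2)$ & $1/4$\\
Incoherence proved for $U^{(t)}$ & $O(\kappa^2\mu)$ & $3.5\mu$\\
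Column-wise relative error bound & no & yes\\ \bottomrule
\end{tabular}
\caption{The two proofs of Theorem \ref{thm}.}
\label{tab}
\end{table}

\subsection{Contributions and Novelty}
The contribution is a shorter, self-contained proof of \cite[Theorem 2.1]{av}, restated below as Theorem~\ref{thm}. We measure the component of $U$ orthogonal to $U^\star$ in a norm that bounds both its Frobenius norm and its rows. This removes the separate incoherence analyses for $U$ and $B$, and it lets one sampling inequality handle every random term of an iteration.

\subsection{Organization}
Sec.~\ref{sec:alg} states the algorithm and the theorem. Sec.~\ref{sec:ideas} explains the ideas and says which steps are borrowed. Sec.~\ref{sec:proof} derives the theorem from three lemmas, and Sec.~\ref{sec:lemmas} proves them. Sec.~\ref{sec:end} concludes.

\section{AltGDmin Algorithm and Guarantee}\label{sec:alg}

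\subsection{AltGDmin Algorithm}
Algorithm~\ref{alg} is that of \cite{av}. In it, $\Pi_{\mathcal U}$ returns the nearest point, in Frobenius norm, of the set
\[
\mathcal U:=\{A\in\mathbb{R}^{n\times r}:\|A\|_{2,\infty}\le\mu\sqrt{r/n}\}.
\]

\begin{algorithm}[t]
\caption{AltGDmin \cite{av}}\label{alg}
\begin{algorithmic}[1]
\Require observations $Y$, rank $r$, step size $\eta$, iteration count $T$
\State Split the samples into $\Omega^{(0)},\dots,\Omega^{(2T)}$
\State $U^{(00)}\gets$ top $r$ left singular vectors of $Y_{\Omega^{(0)}}$
\State $U^{(0)}\gets\QR(\Pi_{\mathcal U}(U^{(00)}))$
\For{$t=1,\dots,T$}
\State $B^{(t)}\gets\arg\min_B\|(U^{(t-1)}B-Y)_{\Omega^{(t)}}\|_F$, solved column by column
\State $\tilde U^{(t)}\gets U^{(t-1)}-\eta\,(U^{(t-1)}B^{(t)}-Y)_{\Omega^{(T+t)}}B^{(t)\top}$
\State $U^{(t)}\gets\QR(\tilde U^{(t)})$
\EndFor
\State \Return $U^{(T)},B^{(T)}$
\end{algorithmic}
\end{algorithm}

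\subsubsection{Sample splitting}
As in the analysis of \cite{av}, the $2T+1$ sets in line 1 are independent, and each contains every index independently w.p.\ $p$. We take $p:=p_{tot}/(2T+1)$. Such sets, which may overlap, are obtained from $\Omega$ by a standard construction (cf.\ \cite{hardt,cly}). Independently for each observed index, choose a nonempty $J\subseteq\{0,\dots,2T\}$ w.p.\ $p^{|J|}(1-p)^{2T+1-|J|}/p_{tot}$, and put the index in $\Omega^{(s)}$ for all $s\in J$. These probabilities sum to $(1-(1-p)^{2T+1})/p_{tot}\le1$. With the remaining probability, discard the index. All membership indicators are then independent Bernoulli($p$) variables.

\subsubsection{Federated implementation}\label{sec:cost}
In one iteration, a node solves the LS problems for its columns and forms their contribution to the gradient in line 6. This takes $O(r^2)$ operations per observed entry. The node sends one $n\times r$ matrix and receives one. The center adds the $\gamma$ contributions and computes a QR factorization in $O(nr^2)$ operations. An iteration therefore costs $O(\max(n,|\Omega|/\gamma)r^2)$ computation and $O(nr)$ communication per node. As in \cite{av}, the totals below are these costs multiplied by $T$.

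\subsection{AltGDmin Guarantee}

\begin{theorem}[Theorem 2.1 of \cite{av}, with explicit constants]\label{thm}
Let $0<\epsilon<1$, and let $T=C_1\kappa^2\log(1/\epsilon)$ be an integer, where $C_1\ge4$. Suppose that Assumption~\ref{incoh} holds and that
\[
nq\,p_{tot}\ge C_2\,\kappa^6\mu^2qr^2\log q\,\log(1/\epsilon),\qquad C_2:=3\cdot10^6C_1 .
\]
Run Algorithm~\ref{alg} with $\eta=0.5/(p\,\sigma_{\max}^{\star2})$. Then, w.p.\ at least $1-4T/n^3$,
\[
\SD(U^{(T)},U^\star)\le\epsilon\quad\text{and}\quad\|U^{(T)}B^{(T)}-X^\star\|_F\le\epsilon\|X^\star\| .
\]
Per node, the iterations take $O(\kappa^2\log(1/\epsilon)\max(n,|\Omega|/\gamma)r^2)$ computation and $O(\kappa^2\log(1/\epsilon)\,nr)$ communication.
\end{theorem}

\begin{remark}\label{rem}
On the same event, the proof gives $\|U^{(T)}b_k^{(T)}-x_k^\star\|\le\epsilon\|x_k^\star\|$ for every $k$, and $\|U^{(t)}\|_{2,\infty}\le3.5\mu\sqrt{r/n}$ for every $t$. We have not optimized the constants.
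\end{remark}

\section{Discussion and Proof Main Ideas}\label{sec:ideas}

\subsection{Discussion}
Let $P:=I-U^\star U^{\star\top}$. We keep three things from earlier work: the formula for the LS error \cite{jns,nv,av}, the observation that the expected GD step multiplies $PU$ by $I-\eta pBB^\top$, and the treatment of QR as division by a smallest singular value. The last two are used in \cite{simple,av}.

The proof in \cite{av} applies these to $\|PU\|_F$, and runs a second recursion for the rows of $U$. Those rows do not tend to zero, so the second recursion has an additive term and needs its own concentration bound. It also does not show that the rows of the error shrink. The LS error and the gradient noise are then bounded as whole matrices, and the incoherence of $B$ takes one more lemma.

\subsection{Proof Novelty}
\begin{enumerate}
\item \emph{We track the rows of $PU$ instead of those of $U$.} The matrix $U-PU=U^\star(U^{\star\top}U)$ is automatically incoherent, so only $PU$ needs attention. Both the expected GD step and the QR step multiply $PU$ on the right, and right multiplication acts on each row separately. The largest row norm and the Frobenius norm of $PU$ therefore obey the same recursion, and we merge them into one norm.

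\item \emph{One sampling bound suffices for the iterations.} The rows of the error now shrink with the error. Hence we can apply concentration to one column, or one row, of the sampling pattern at a time. This gives a column-wise relative bound on the LS error, as in LRCS. Such a bound was thought to be unavailable for LRMC at this sample size \cite[Sec.~III-B]{av}. The incoherence of $B$ follows from it at once.

\item \emph{A constant initial error is enough.} We bound $\sigma_{\min}(\tilde U)$ below by $\sigma_{\min}(U^\top\tilde U)$, and $U^\top\tilde U$ differs from $I$ only by sampling errors. (Collins et al.\ \cite{collins} use the same near-orthogonality of the gradient to $U$ in the Gaussian setting.) A crude analysis of the initialization then suffices, with the same sampling probability $p$ as in the iterations.
\end{enumerate}

\subsection{Proof outline of Theorem \ref{thm}}
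Lemma~\ref{lem:samp} contains all the concentration that we need. Lemma~\ref{lem:init} uses it to bound the initial error by $1/4$. Lemma~\ref{lem:iter} uses it to show that the LS error and the gradient noise are small multiples of the current error. The contraction then follows from the two identities in \eqref{eq:id}.

\section{Proving Theorem \ref{thm}}\label{sec:proof}

\subsection{Definitions and Expressions}
Rescaling $X^\star$ rescales $B^{(t)}$ by the same factor and, by the choice of $\eta$, leaves $U^{(t)}$ unchanged. So we assume $\sigma^\star_{\max}=1$, which gives $\sigma^\star_{\min}=1/\kappa$ and $\eta=1/(2p)$. Define
\[
\rho:=10\mu\sqrt{r/n},\qquad\theta:=\frac1{20\kappa^2}\le0.05,\qquad\alpha:=\frac\theta{\sqrt r}.
\]
Since $2T+1\le3T$, the hypothesis of the theorem implies $np\ge10^6\kappa^4\mu^2r^2\log q$, that is,
\begin{equation}\label{eq:p}
p\alpha^2/\rho^2\ge25\log q .
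\end{equation}
The norm that we use, on matrices of any size, and the error that we track are
\[
\|A\|_\rho:=\max\big(\|A\|_F,\ \|A\|_{2,\infty}/\rho\big),\qquad\delta^{(t)}:=\|PU^{(t)}\|_\rho,\qquad P=I-U^\star U^{\star\top}.
\]
By Assumption~\ref{incoh} and $n\le q$, we have $\|u^{\star j}\|\le0.1\rho$, $\|b_k^\star\|\le0.1\rho$ and $\|B^{\star\top}\|_\rho\le\sqrt r$. We need four elementary facts.
\begin{itemize}
\item[(F1)] If $s,s'\ge0$ and $\|z^j\|\le s\|a^j\|+s'\|f^j\|$ for all $j$, then $\|Z\|_\rho\le s\|A\|_\rho+s'\|F\|_\rho$. This is the triangle inequality, in $\ell_2$ and $\ell_\infty$, for the vectors of row norms. In particular, $\|AR\|_\rho\le\|A\|_\rho\|R\|$.
\item[(F2)] If $A\in\mathbb{R}^{n\times r}$ has full column rank, then $\|P\,\QR(A)\|_\rho\le\|PA\|_\rho/\sigma_{\min}(A)$. This follows from (F1), since $\QR(A)=AR^{-1}$ with $\|R^{-1}\|=1/\sigma_{\min}(A)$.
\item[(F3)] For $A\in\mathbb{R}^{n\times r}$, $\|A-PA\|_{2,\infty}=\|U^\star(U^{\star\top}A)\|_{2,\infty}\le0.1\rho\|A\|$. Hence $\|PA\|_\rho\le1.1\|A\|_\rho$.
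\item[(F4)] If $U\in\mathbb{R}^{n\times r}$ has orthonormal columns, then $\SD(U,U^\star)^2=r-\|U^\top U^\star\|_F^2=\|PU\|_F^2$ and $\sigma_{\min}(U^\top U^\star)^2=1-\|PU\|^2$, by Pythagoras' theorem.
\end{itemize}

For iteration $t$, write $U=U^{(t-1)}$, $B=B^{(t)}$, $\tilde U=\tilde U^{(t)}$, $U^+=U^{(t)}$ and $\delta=\delta^{(t-1)}$. Define
\begin{align*}
M&:=(I-UU^\top)U^\star, & H&:=B-U^\top X^\star,\\
D&:=X^\star-UB=MB^\star-UH, & Z&:=(p^{-1}D_{\Omega^{(T+t)}}-D)B^\top .
\end{align*}
Thus $H$ is the LS error, $D$ is the residual and $Z$ is the gradient noise. By (F4), $\|M\|_F\le\delta$. Line 6 of the algorithm reads $\tilde U=U+\Delta$, with $\Delta:=\frac12(DB^\top+Z)$. Since $PD=-PUB$ and $U^\top D=-H$,
\begin{equation}\label{eq:id}
P\tilde U=PU\big(I-\tfrac12BB^\top\big)+\tfrac12PZ,\qquad U^\top\Delta=\tfrac12\big(U^\top Z-HB^\top\big).
\end{equation}

\subsection{Lemmas for proving Theorem \ref{thm}}
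Assumption~\ref{incoh} and \eqref{eq:p} are in force throughout. The proofs are in Sec.~\ref{sec:lemmas}.

\begin{lemma}[Sampling]\label{lem:samp}
Let $F$ and $A$ be fixed matrices, each with $m$ rows and at most $r$ columns, and let $\|F\|_{2,\infty}\le\rho$. Let $S$ be an $m\times m$ diagonal matrix with independent Bernoulli($p$) diagonal entries. Each of the following holds w.p.\ at least $1-q^{-5}$:
\begin{align}
\|F^\top(p^{-1}S-I)A\|&\le\alpha\|A\|_\rho,\label{eq:s1}\\
\|p^{-1}X^\star_{\Omega^{(0)}}-X^\star\|&\le\alpha.\label{eq:s2}
\end{align}
\end{lemma}

\begin{lemma}[Initialization]\label{lem:init}
If \eqref{eq:s2} holds, then $\delta^{(0)}\le1/4$.
\end{lemma}

\begin{lemma}[LS error and gradient noise]\label{lem:iter}
Condition on the samples used before iteration $t$, and suppose that $\delta\le1/4$. Then, w.p.\ at least $1-3q^{-4}$, the LS solution $B$ is unique and
\[
\|h_k\|\le2\alpha\delta\|b_k^\star\|\ \text{ for all }k,\qquad\|H^\top\|_\rho\le2\theta\delta,\qquad\|Z\|_\rho\le2\theta\delta .
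\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm}}
We show by induction that $\delta^{(t)}\le\frac14(1-5\theta)^t$ for $0\le t\le T$. The argument uses \eqref{eq:s2} once and Lemma~\ref{lem:iter} once per iteration. It therefore fails w.p.\ at most $q^{-5}+3Tq^{-4}\le4T/n^3$.

\emph{Base case:} This is Lemma~\ref{lem:init}.

\emph{Induction step:} We have $\delta\le1/4$, so Lemma~\ref{lem:iter} applies. By (F4), the $r$ singular values of $U^\top X^\star=(U^\top U^\star)B^\star$ lie in $[0.96/\kappa,1]$. Since $\|H\|\le2\theta\delta\le0.025/\kappa$, those of $B$ lie in $[0.9/\kappa,1.1]$. Hence $\|I-\frac12BB^\top\|\le1-0.4/\kappa^2=1-8\theta$. Now \eqref{eq:id}, (F1) and (F3) give
\[
\|P\tilde U\|_\rho\le(1-8\theta)\delta+1.1\theta\delta\le(1-6\theta)\delta,\qquad\|U^\top\Delta\|_F\le2.1\theta\delta\le\theta .
\]
The second bound implies $\sigma_{\min}(\tilde U)\ge\sigma_{\min}(U^\top\tilde U)=\sigma_{\min}(I+U^\top\Delta)\ge1-\theta$. By (F2),
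\[
\delta^{(t)}\le\frac{1-6\theta}{1-\theta}\,\delta\le(1-5\theta)\,\delta^{(t-1)} .
\]
This completes the induction. Since $(1-5\theta)^T\le e^{-T/(4\kappa^2)}\le\epsilon$, (F4) gives $\SD(U^{(T)},U^\star)\le\delta^{(T)}\le\epsilon$.

\emph{Error of the matrix estimate:} Take $t=T$, so that $3\delta\le\frac34(1-5\theta)^{T-1}\le(1-5\theta)^T\le\epsilon$. The error of $UB$ is
\[
\|D\|_F\le\|M\|_F+\|H\|_F\le1.1\delta .
\]
The theorem concerns $U^+B$, so we also check that $U^+$ is close to $U$. First, $\|\Delta\|_F\le\frac12(1.21\delta+2\theta\delta)\le0.7\delta$. Next, write $\tilde U=U^+R$ and use triangularity, as in classical QR perturbation bounds \cite{stewart}. The matrix $R^{-\top}$ is lower triangular with diagonal entries $1/R_{ii}$, and $|x-1|\le|x-1/x|$ for $x>0$. So each entry of $R-I$ is at most the corresponding entry of $R-R^{-\top}=R^{-\top}(\tilde U^\top\tilde U-I)$ in absolute value. Therefore
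\[
\|R-I\|_F\le\frac{2\|U^\top\Delta\|_F+\|\Delta\|_F^2}{1-\theta}\le\frac{0.21\delta+0.49\delta^2}{0.95}\le0.4\delta .
\]
It follows that $\|U^+-U\|_F=\|\Delta+U^+(I-R)\|_F\le1.1\delta$, and so
\[
\|U^+B-X^\star\|_F=\|(U^+-U)B-D\|_F\le1.21\delta+1.1\delta\le3\delta\le\epsilon .
\]
The costs were counted in Sec.~\ref{sec:cost}. This proves the theorem. \hfill$\square$

For Remark~\ref{rem}, the bound on $h_k$ gives $\|b_k\|\le1.1\|b_k^\star\|$ and $\|d_k\|\le1.1\delta\|b_k^\star\|$. So column $k$ of $(U^+-U)B-D$ has norm at most $3\delta\|b_k^\star\|\le\epsilon\|x_k^\star\|$. Also, (F3) gives $\|U^{(t)}\|_{2,\infty}\le(\delta^{(t)}+0.1)\rho\le0.35\rho$.

\section{Proofs of the Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:samp}}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. Let $N_i$ be finitely many independent, zero-mean $n_1\times n_2$ random matrices with $\|N_i\|\le L$. Suppose that $\|\sum_i\mathbb{E}N_iN_i^\top\|\le v$ and $\|\sum_i\mathbb{E}N_i^\top N_i\|\le v$. Then, for $s>0$,
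\[
\Pr\Big(\Big\|\sum_iN_i\Big\|\ge s\Big)\le(n_1+n_2)\exp\Big(-\frac{s^2/2}{v+Ls/3}\Big).
\]

By homogeneity, assume $\|A\|_\rho=1$. Both matrices in the lemma have the form $\sum_i(\xi_i/p-1)K_i$, where the $\xi_i$ are independent Bernoulli($p$) variables and the $K_i$ are fixed matrices satisfying
\[
\max\Big(\max_i\|K_i\|,\ \Big\|\sum_iK_iK_i^\top\Big\|,\ \Big\|\sum_iK_i^\top K_i\Big\|\Big)\le\rho^2 .
\]
For \eqref{eq:s1}, take $K_j=f^ja^{j\top}$. Then $\|K_j\|\le\rho\|a^j\|\le\rho^2$ and $\sum_j\|K_j\|^2\le\rho^2\|A\|_F^2\le\rho^2$. For \eqref{eq:s2}, take $K_{jk}=X^\star_{jk}e_je_k^\top$. Then $\|K_{jk}\|\le\|u^{\star j}\|\|b_k^\star\|\le\rho^2$. The two sums are diagonal, and their entries are the squared row and column norms of $X^\star$, which are at most $\rho^2$.

Since $|\xi_i/p-1|\le1/p$ and $\mathbb{E}(\xi_i/p-1)^2\le1/p$, we can take $L=v=\rho^2/p$. With $s=\alpha\le1$, \eqref{eq:p} bounds the failure probability by $2q\exp(-3p\alpha^2/(8\rho^2))\le2q^{-8}\le q^{-5}$. \hfill$\square$

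\subsection{Proof of Lemma \ref{lem:init}}
Let $\hat X:=p^{-1}X^\star_{\Omega^{(0)}}$ and $W:=U^{(00)}$. As $X^\star$ has rank $r$, \eqref{eq:s2} gives $\|(I-WW^\top)\hat X\|=\sigma_{r+1}(\hat X)\le\alpha$. Hence $\|(I-WW^\top)U^\star B^\star\|\le2\alpha$. The matrix $B^\star$ has a right inverse of norm $\kappa$, so by (F4),
\[
\|PW\|_F=\|(I-WW^\top)U^\star\|_F\le2\kappa\alpha\sqrt r\le0.1 .
\]
By (F3), $W-PW\in\mathcal U$. The nearest point $A:=\Pi_{\mathcal U}(W)$ therefore satisfies $\|A-W\|_F\le\|PW\|_F\le0.1$. So $\|PA\|_F\le0.2$, and the singular values of $A$ lie in $[0.9,1.1]$. Since $A\in\mathcal U$, (F3) gives $\|PA\|_{2,\infty}\le0.1\rho+0.11\rho$. By (F2), $\delta^{(0)}\le0.21/0.9<1/4$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:iter}}
The rows of $PU$, and those of $PM=-PU(U^\top U^\star)$, have norm at most $\rho\delta$. Together with (F3) and $\|M\|_F\le\delta$, this gives
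\[
\|U\|_{2,\infty}\le\rho,\qquad\|U\|_\rho=\sqrt r,\qquad\|M\|_\rho\le1.1\delta .
\]

\subsubsection{LS error}
Let $S_k$ be the $n\times n$ diagonal 0-1 matrix that marks the entries of column $k$ lying in $\Omega^{(t)}$. For each $k$, apply \eqref{eq:s1} with $F=U$, once with $A=U$ and once with $A=M$. Since $U^\top U=I$ and $U^\top M=0$, we get
\[
\|p^{-1}U^\top S_kU-I\|\le\theta,\qquad\|p^{-1}U^\top S_kM\|\le1.1\alpha\delta .
\]
So the LS solution is unique and equals $b_k=(U^\top S_kU)^{-1}U^\top S_kx_k^\star$. Substituting $x_k^\star=UU^\top x_k^\star+Mb_k^\star$,
\[
\|h_k\|=\|(U^\top S_kU)^{-1}U^\top S_kMb_k^\star\|\le\frac{1.1\alpha\delta}{1-\theta}\|b_k^\star\|\le2\alpha\delta\|b_k^\star\| .
\]
By (F1), $\|H^\top\|_\rho\le2\alpha\delta\|B^{\star\top}\|_\rho\le2\theta\delta$. Also $\|b_k\|\le\|b_k^\star\|+\|h_k\|\le\rho$ for all $k$.

\subsubsection{Gradient noise}
Condition also on $\Omega^{(t)}$, with the above bounds holding, so that $B$ and $D$ are fixed. Let $S^j$ be the $q\times q$ diagonal 0-1 matrix that marks the entries of row $j$ lying in $\Omega^{(T+t)}$. Then
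\[
z^j=B(p^{-1}S^j-I)d^j,\qquad d^j=B^{\star\top}m^j-H^\top u^j .
\]
For each $j$, apply \eqref{eq:s1} with $F=B^\top$ and with $A$ equal to the $q\times1$ matrix $d^j$. Using (F1),
\[
\|z^j\|\le\alpha\|d^j\|_\rho\le\alpha\big(\sqrt r\,\|m^j\|+2\theta\delta\,\|u^j\|\big).
\]
By (F1) again, $\|Z\|_\rho\le\theta\|M\|_\rho+2\alpha\theta\delta\|U\|_\rho\le1.1\theta\delta+2\theta^2\delta\le2\theta\delta$.

We applied \eqref{eq:s1} a total of $2q+n\le3q$ times, so the failure probability is at most $3q^{-4}$. \hfill$\square$

\section{Conclusions}\label{sec:end}
We proved the guarantee of Abbasi and Vaswani for AltGDmin from one sampling lemma and one contraction. The iterates stay incoherent because the rows of their error shrink by the same mechanism as the error itself. The argument also gives a constant-size region of convergence in the norm $\|\cdot\|_\rho$, an incoherence bound free of $\kappa$, and a relative error bound for every column.

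\end{document}
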